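# DECOMPOSITION METHODS FOR RISK-AVERSE MULTISTAGE STOCHASTIC LINEAR PROGRAMS WITH COMPLEXITY BOUNDS UNIFORM IN THE RISK LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic linear programs with interstage independent, finitely supported data, bounded states, and relatively complete recourse. The objective is a convex combination of one-period extended polyhedral convex risk measures of the partial costs. For objectives of this type, Guigues and Römisch proved that stochastic dual dynamic programming converges, without a rate. We derive a normal form for these risk measures and use it to select the trial points deterministically. For fixed state dimension $n$, the resulting method finds an $\varepsilon$-optimal policy with a number of cut computations that is polynomial in $1/\varepsilon$, the horizon, the number of thresholds in the normal form, and the Lipschitz and size constants of the underlying program. This number remains bounded as the risk levels tend to zero. For the CVaR of level $\alpha$ of the total cost, with the horizon (at least three) and the other parameters fixed, the worst-case number of cuts needed has exact order $\varepsilon^{-(n+1)/2}\min\{\ln(1/\alpha),1/\varepsilon\}^{1/2}$. The usual sampling procedure can require $1/\alpha$ scenarios on average.

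**Key words.** stochastic programming, risk-averse optimization, extended polyhedral risk measure, spectral risk measure, CVaR, decomposition algorithms, complexity

**AMS subject classifications.** 90C15, 90C60, 91B30

## 1. Introduction.

We are concerned with the $T$-stage problem

$$
v^*=\inf\ \theta_1\mathbb E[z_T]+\sum_{t=2}^T\theta_t\,\rho^t(z_t),\qquad z_t=\sum_{\tau=1}^t f_\tau(x_{\tau-1},x_\tau,\xi_\tau), \tag{1}
$$

where the state $x_t\in\mathbb R^n$ is a function of $\xi_1,\dots,\xi_t$. The stage costs $f_t$ are polyhedral convex and take the value $+\infty$ at infeasible decisions. The weights $\theta_t\ge0$ sum to one, and the $\rho^t$ are extended polyhedral risk measures. The basic example is the conditional value-at-risk (CVaR) of level $\alpha$ (Rockafellar and Uryasev [RU02]), which averages the worst fraction $\alpha$ of the outcomes.

This model is due to Guigues and Römisch [GR12a], [GR12b], who extended the polyhedral risk measures of Eichhorn and Römisch [ER05]. They wrote dynamic programming (DP) equations for (1) by adding to the state the partial cost and the first-stage variables of the risk measures. Using Philpott and Guan [PG08], they showed that the stochastic dual dynamic programming (SDDP) algorithm of Pereira and Pinto [PP91] converges on these equations, and they computed its cuts [GR12a, Proposition 3.8 and Theorem 4.1]. Two questions remain. How many cuts are needed to reach accuracy $\varepsilon$? How does this number grow with risk aversion?

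General complexity bounds for SDDP and its variants have since been obtained by Lan [Lan22], Zhang and Sun [ZS22], and Forcier and Leclère [FL23]. For a state of dimension $k$ and $L'$-Lipschitz cuts, deterministic selection of the trial points needs of order $T(TL'/\varepsilon)^k$ iterations [ZS22]. Leclère [Lec26] obtains such a bound for random sampling, with one more factor $T/\varepsilon$. In (1), both $k$ and $L'$ depend on the risk measures. With one CVaR per stage, $k$ grows linearly in $T$, and $L'$ is of order $1/\alpha$. Even for a single CVaR of the total cost and a fixed horizon, these bounds are of order at least $(\alpha\varepsilon)^{-(n+1)}$.

The dimension-free bounds of Barros and Guigues [BG26] and Barros et al. [BGLM26] concern strongly convex or deterministic problems and are at least exponential in $T$. Nested risk measures define a different objective. For them, see Zhang and Sun [ZS20] on complexity, and Kozmík and Morton [KM15] and Liu and Shapiro [LS20] on changes of the sampling distribution.

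We address both questions for interstage independent, finitely supported data, bounded states, and relatively complete recourse.

On the modeling side, we show that the risk measures under consideration have a normal form involving finitely many thresholds (Theorem 2.2). Let $d$ be the total number of thresholds in (1) and $\Lambda$ the sum of their weights. For a single CVaR, $d=1$ and $\Lambda=1/\alpha$.

On the algorithmic side, we find an $\varepsilon$-optimal policy, for fixed $n$, with

$$
O\!\left(d^2\,T\Big(\frac{TR}{\varepsilon}\Big)^{\frac{n+1}2}\min\Big\{\ln(1+\Lambda),\frac{TR}{\varepsilon}\Big\}^{\frac12}\ln^2\frac{2dTR}{\varepsilon}\right) \tag{2}
$$

cut computations (Theorem 4.3). The constant $R$, defined in section 3.1, bounds the partial costs and their sensitivity to the state. It does not depend on the risk measures. Thus $d$ disappears from the exponent, and the power of $1/\alpha$ is replaced by a factor $\sqrt{\ln(1/\alpha)}$ that eventually stops growing. For the CVaR of the total cost, we show that this dependence of the number of cuts on $\varepsilon$ and $\alpha$, without the last logarithmic factor, is exact (Corollary 4.5 and Theorem 5.1).

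Our trial points are not sampled, and no such bound holds with the usual sampling (Proposition 5.2). We do not treat the general multiperiod risk measures of [GR12a, Definition 2.4].

Several tools come from earlier work. The Lipschitz regularization of the stage problems is that of [ZS20], [ZS22]. Augmenting the state with the accumulated cost, and rounding that cost, are standard for Markov decision processes (Bäuerle and Ott [BO11], Wang, Kallus, and Sun [WKS23]). As in rounding arguments, we measure errors by a shift of the cost variable. A uniform grid, however, would have of order $\varepsilon^{-(n+1)}$ points. To lower the exponent we follow Dudley [Dud74], who approximates a convex body by projecting a net onto it. Applied directly, his construction gives of order $(\alpha\varepsilon)^{-(n+1)/2}$ cuts. The main new step is to replace the projection by the minimization of an exponential penalty (Proposition 4.2).

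Section 2 contains the normal form. Section 3 gives the DP equations and the cuts. The algorithm is analyzed in section 4, and the lower bounds are proved in section 5.

We use the following notation:

- $s^+=\max(s,0)$, and $e$ denotes a vector of ones.
- $|\cdot|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$, and $\ell_\infty$ norms.
- A *tangent* of a convex function at a point is an affine minorant that is exact at that point.
- Random variables represent costs, so signs are opposite to those of [GR12a]. In particular, $\mathrm{CVaR}_\alpha(z)=\inf_{w\in\mathbb R}\{w+\alpha^{-1}\mathbb E(z-w)^+\}$ for $0<\alpha\le1$.

## 2. A normal form for extended polyhedral risk measures.

We recall [GR12a, Definition 2.8] with an affine right-hand side, which is the case covered by the convergence result of that paper.

**Definition 2.1.** *A functional $\rho$ on $L_p(\Omega,\mathcal F,\mathbb P)$, $1\le p<\infty$, is* extended polyhedral *if, for some deterministic matrices and vectors,*

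$$
\rho(z)=\left\{\begin{array}{l}\inf\ c_1^\top y_1+\mathbb E[c_2^\top y_2]\\ y_1\in\mathbb R^{k_1},\ y_2\in L_p(\Omega,\mathcal F,\mathbb P;\mathbb R^{k_2}),\\ A_1y_1\le a_1,\ A_2y_2\le a_2,\ B_1y_1+B_0y_2=zb+\tilde b\ \text{ a.s.}\end{array}\right. \tag{3}
$$

*It has* complete recourse *if $\{B_0y_2:A_2y_2\le a_2\}$ is the whole space.*

Such a functional is convex. We call it a *convex risk measure* if it is real valued and nondecreasing and satisfies $\rho(z+s)=\rho(z)+s$ for $s\in\mathbb R$. Criteria for these properties are given in [GR12a, section 2]. The next theorem lists the functionals that have them.

**Theorem 2.2.** *Let $\rho$ be an extended polyhedral convex risk measure. Assume that it has complete recourse or that $\Omega$ is finite. Then there exist $d\ge1$, $\kappa\in(0,\infty)^d$, and a polyhedral convex function $\sigma:\mathbb R^d\to\mathbb R$, all of whose subgradients $a$ satisfy*

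$$
0\le a\le\kappa,\qquad e^\top a=1, \tag{4}
$$

*such that*

$$
\rho(z)=\inf_{w\in\mathbb R^d}\Big\{\sigma(w)+\sum_{i=1}^d\kappa_i\,\mathbb E(z-w_i)^+\Big\}. \tag{5}
$$

*Conversely, (4) and (5) define an extended polyhedral convex risk measure with complete recourse. With $\sigma^*$ the conjugate of $\sigma$, it has the dual representation*

$$
\rho(z)=\max_{a\in\operatorname{dom}\sigma^*}\Big\{\sum_{i:\,a_i>0}a_i\,\mathrm{CVaR}_{a_i/\kappa_i}(z)-\sigma^*(a)\Big\}. \tag{6}
$$

*Proof.* If $\Omega$ is finite, (3) is a linear program whose dual feasible set does not depend on $z$. Some finite subset of this set contains a dual solution for every $z$. Hence we may allow violations of the equality constraint, at a sufficiently large multiple of their expected $\ell_1$ norm, without changing $\rho$. We can therefore assume complete recourse.

The second-stage problem then has a finite polyhedral value function and an optimal solution that is piecewise affine in its right-hand side. Consequently,

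$$
\rho(z)=\inf_{y\in Y}\mathbb E[G(y,z)],\qquad Y=\{y:A_1y\le a_1\},
$$

where $G(y,s)$ is a maximum of finitely many affine functions.

We can assume that $G$ is nondecreasing in $s$. Indeed, its largest slope in $s$ is nonnegative, since $\rho(s)=\rho(0)+s$. If some slope is negative, then $G(y,\cdot)$ has a minimizer $s_y$, and

$$
\bar G(y,s):=\inf_{s'\ge s}G(y,s')=G(y,\max(s,s_y))
$$

is finite, polyhedral convex, and nondecreasing in $s$. We have $\bar G\le G$ and $\mathbb E[\bar G(y,z)]\ge\rho(\max(z,s_y))\ge\rho(z)$ for $y\in Y$. So $\bar G$ may replace $G$.

Write $G(y,s)=\max_{0\le j\le J}\{\lambda_js+G_j(y)\}$, with $0\le\lambda_0<\dots<\lambda_J$ and $G_j$ finite and polyhedral convex. Put $\kappa_i=\lambda_i-\lambda_{i-1}$ for $i=1,\dots,J$, and

$$
S(y,w)=\max_{0\le j\le J}\Big\{G_j(y)+\sum_{i=1}^j\kappa_iw_i\Big\},\qquad \sigma_0(w)=\inf_{y\in Y}S(y,w).
$$

Since $\lambda_js+G_j(y)\le S(y,w)+\lambda_0s+\sum_{i=1}^j\kappa_i(s-w_i)$, we have

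$$
G(y,s)\le S(y,w)+\lambda_0s+\sum_{i=1}^J\kappa_i(s-w_i)^+. \tag{7}
$$

For every $y$, some $w$ gives equality in (7) for all $s$. To see this, let $w_i$ be the point where the slope of $G(y,\cdot)$ passes from at most $\lambda_{i-1}$ to at least $\lambda_i$. Then $w_1\le\dots\le w_J$, and $G(y,s)=\beta+\lambda_0s+\sum_i\kappa_i(s-w_i)^+$ for some $\beta$. Evaluate the inequality $\lambda_js+G_j(y)\le G(y,s)$ at $s=w_j$ if $j\ge1$, and below all the $w_i$ if $j=0$. This gives $S(y,w)\le\beta$, as required. It follows that

$$
\rho(z)=\lambda_0\mathbb E[z]+\inf_w\Big\{\sigma_0(w)+\sum_{i=1}^J\kappa_i\mathbb E(z-w_i)^+\Big\}.
$$

In particular, the polyhedral convex function $\sigma_0$ is finite. If $\lambda_0>0$, we introduce one more threshold through $\lambda_0\mathbb E[z]=\inf_{w_0}\{\lambda_0w_0+\lambda_0\mathbb E(z-w_0)^+\}$.

This gives (5) with $\sigma$ nondecreasing and $\kappa_i$-Lipschitz in $w_i$, so that $0\le a\le\kappa$. For a constant $z=s$, moving $w_i$ to $s$ does not increase the objective in (5). Hence $\sigma(se)=\rho(0)+s$ for all $s\in\mathbb R$, which forces $e^\top a=1$.

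Conversely, (5) takes the form (3), with complete recourse, when we add an epigraph variable for $\sigma$ and split $ze-w$ into its positive and negative parts. Monotonicity is clear, and (4) gives $\sigma(w+se)=\sigma(w)+s$ and hence $\rho(z+s)=\rho(z)+s$. By Fenchel duality in $\mathbb R^d$, the value of (5) is

$$
\max_{a\in\operatorname{dom}\sigma^*}\Big\{-\sigma^*(a)+\sum_i\inf_{w_i}\big(a_iw_i+\kappa_i\mathbb E(z-w_i)^+\big)\Big\}.
$$

This is (6), and it is finite by (4). ∎

Formula (6) is a representation of the type introduced by Kusuoka [Kus01].

*Example* 2.3 (spectral risk measures). A finite mixture $\sum_i\mu_i\mathrm{CVaR}_{\alpha_i}$ corresponds to $\sigma(w)=\mu^\top w$ and $\kappa_i=\mu_i/\alpha_i$. Thus the piecewise constant spectra with $J$ jumps of [GR12a, Example 2.16] have $d\le J+1$. In general, $d$ is at most the number of distinct slopes $\lambda_j$ in the proof above.

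## 3. Risk-averse dynamic programming.

### 3.1. General setting.

We assume that the $\rho^t$ in (1) are extended polyhedral convex risk measures, and that the following hold for some $D,L>0$.

- **(A1)** $\xi_1$ is deterministic and $\xi_2,\dots,\xi_T$ are independent. The vector $\xi_t$ takes finitely many values $\xi_t^j$, $j=1,\dots,q_t$, with probabilities $p(t,j)>0$.
- **(A2)** There are polytopes $X_0=\{x_0\},X_1,\dots,X_T$ in $[0,D]^n$ such that each $f_{tj}:=f_t(\cdot,\cdot,\xi_t^j)$ is a proper polyhedral convex function whose domain lies in $X_{t-1}\times X_t$ and projects onto $X_{t-1}$.
- **(A3)** There are $L_0,\dots,L_T\in[0,L]$ such that, for all $x\in X_{t-1}$ and $(x',y')\in\operatorname{dom}f_{tj}$, some $y$ satisfies
$$f_{tj}(x,y)+L_t\|y-y'\|_1\le f_{tj}(x',y')+L_{t-1}\|x-x'\|_1 .$$

After adding a constant to $f_1$, we fix $R\ge nLD$ such that $0\le z_t\le R$ along all feasible trajectories. Decision variables that do not affect later stages are minimized out in $f_{tj}$ and do not count in $n$. Randomness is not restricted to right-hand sides.

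*Remark* 3.1. Assumption (A3) only names a constant. By Hoffman's error bound [Hof52], the multifunctions $x\mapsto\{(y,s):f_{tj}(x,y)\le s\}$ are Lipschitz on $X_{t-1}$ for the $\ell_1$ norms, say with constant $C$. We can then take $L_T=0$ and $L_{t-1}=C\max(1,L_t)$. This choice may be exponential in $T$. If $y$ can always be chosen with $\|y-y'\|_1\le\|x-x'\|_1$, at an additional cost of at most $C\|x-x'\|_1$, then $L_t=(T-t)C$ suffices.

The scenario space is finite, so Theorem 2.2 applies to each term of (1) with positive weight. Adding the normal forms, we write the objective value of a policy $\pi$ as

$$
\mathcal R(\pi)=\inf_{w\in\mathbb R^d}\Big\{\sigma(w)+\sum_{t=2}^T\mathbb E[u_t(z_t,w)]\Big\},\qquad u_t(z,w)=\sum_{i\in I_t}\kappa_i(z-w_i)^+. \tag{8}
$$

Here $I_2,\dots,I_T$ partition $\{1,\dots,d\}$, and the weights $\theta_t$ are absorbed in $\sigma$ and $\kappa$, so that (4) still holds. We regard (8) as part of the data and put

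$$
u_1=0,\qquad \Lambda_t=\sum_{\tau\ge\max(t,2)}\ \sum_{i\in I_\tau}\kappa_i,\qquad \Lambda=\Lambda_1\ge1 .
$$

By (4), projecting $w$ onto $[0,R]^d$ does not increase the objective in (8).

### 3.2. Recourse functions and cut models.

For a function $V$ of $(x,z,w)$ and for $x\in X_{t-1}$, let

$$
(\mathcal B_tV)(x,z,w)=\sum_{j=1}^{q_t}p(t,j)\inf\big\{u_t(z',w)+V(y,z',w):\ (x,y)\in\operatorname{dom}f_{tj},\ z'=z+f_{tj}(x,y)\big\}. \tag{9}
$$

The recourse functions are $\mathcal Q_{T+1}=0$ and $\mathcal Q_t=\mathcal B_t\mathcal Q_{t+1}$. Exchanging the infima over $\pi$ and $w$ gives

$$
v^*=\inf_{w\in[0,R]^d}\{\sigma(w)+\mathcal Q_1(x_0,0,w)\}. \tag{10}
$$

These are the DP equations of [GR12a, section 3], written for the normal form.

**Definition 3.2.** *A* cut model *consists of $V_{T+1}=0$ and functions $V_2,\dots,V_T$, each a maximum of finitely many affine functions (its* cuts*), such that $V_t\le\mathcal B_tV_{t+1}$ on $X_{t-1}\times\mathbb R\times\mathbb R^d$. Its* lower bound *is*

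$$
\inf_{w\in[0,R]^d}\{\sigma(w)+(\mathcal B_1V_2)(x_0,0,w)\}.
$$

By induction $V_t\le\mathcal Q_t$, so the lower bound is at most $v^*$. SDDP started from $V_t=0$ produces cut models, adding one cut per stage for each sampled scenario.

### 3.3. Computation of the cuts.

We call an affine function *admissible at $t$* if it has the form

$$
g^\top x+\lambda z-b^\top w+\beta,\qquad 0\le\lambda\le\Lambda_t,\quad \|g\|_\infty\le L_{t-1}\lambda,\quad b\ge0 .
$$

Its slopes may be very large, but the slope in $x$ is controlled by the slope in $z$.

Let $V_{t+1}$ be a maximum of finitely many functions admissible at $t+1$. For all $(x,z,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^d$, define

$$
F_t(x,z,w)=\sum_{j=1}^{q_t}p(t,j)\left(\begin{array}{l}\displaystyle\min_{x',y',z'}\ u_t(z',w)+V_{t+1}(y',z',w)\\ z'\ge z+L_{t-1}\|x-x'\|_1+f_{tj}(x',y')\end{array}\right). \tag{11}
$$

A *cut computation* consists of solving these $q_t$ linear programs at one trial point and averaging their values and multipliers, as in [GR12a, Theorem 4.1]. It returns a tangent of $F_t$. This is our unit of complexity, and arithmetic is assumed to be exact.

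**Lemma 3.3.** *The function $F_t$ is finite and convex, and it equals $\mathcal B_tV_{t+1}$ for $x\in X_{t-1}$. Its tangents are admissible at $t$.*

*Proof.* The function $\Phi=u_t+V_{t+1}$ is convex, nonincreasing in $w$, and nondecreasing and $\Lambda_t$-Lipschitz in $z$. Moreover,

$$
\Phi(y,z,w)\le\Phi(y',z+L_t\|y-y'\|_1,w). \tag{12}
$$

The function $F_t$ is convex by partial minimization, and finite because $\operatorname{dom}f_{tj}$ is nonempty and compact. It inherits the monotonicity and Lipschitz properties of $\Phi$, which give the conditions on $\lambda$ and $b$. The triangle inequality gives $F_t(x+h,z-L_{t-1}\|h\|_1,w)\le F_t(x,z,w)$ for all $h$. Hence $g^\top h\le\lambda L_{t-1}\|h\|_1$, which is the condition on $g$.

Let $x\in X_{t-1}$. Taking $x'=x$ shows that $F_t\le\mathcal B_tV_{t+1}$. Conversely, if $(x',y',z')$ is feasible in (11), then (A3) provides $y$ with $z+f_{tj}(x,y)+L_t\|y-y'\|_1\le z'$. By (12), $\Phi(y,z+f_{tj}(x,y),w)\le\Phi(y',z',w)$. ∎

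### 3.4. Risk-averse policies.

The next lemma shows that an error in the argument $z$ is not amplified by the weights $\kappa_i$.

**Lemma 3.4.** *Let $(V_t)$ be a cut model, $w\in\mathbb R^d$, and $\eta>0$. Assume that*

$$
(\mathcal B_tV_{t+1})(x,z-\eta,w)\le V_t(x,z,w)+\eta \tag{13}
$$

*for $t=2,\dots,T$, $x\in X_{t-1}$, and $-T\eta\le z\le R$. Let $\pi$ be the policy that, on observing $\xi_t^j$, solves the $j$th problem in (9) with $V=V_{t+1}$ at the point $(x_{t-1},z_{t-1}-(t-1)\eta,w)$, where $z_0=0$. Then $\pi$ is feasible and*

$$
\mathcal R(\pi)\le\sigma(w)+(\mathcal B_1V_2)(x_0,0,w)+2T\eta .
$$

*Proof.* Minimizers exist by (A2), and feasibility does not depend on $z$. Put $\hat z_t=z_t-(t-1)\eta\in[-T\eta,R]$. For $t\ge2$, (A1) and (13) give

$$
\begin{aligned}
\mathbb E\big[u_t(\hat z_t,w)+V_{t+1}(x_t,\hat z_t,w)\,\big|\,\xi_1,\dots,\xi_{t-1}\big]&=(\mathcal B_tV_{t+1})(x_{t-1},\hat z_{t-1}-\eta,w)\\&\le V_t(x_{t-1},\hat z_{t-1},w)+\eta .
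\end{aligned}
$$

We also have $V_2(x_1,\hat z_1,w)=(\mathcal B_1V_2)(x_0,0,w)$. Taking expectations and summing yields

$$
\sum_{t=2}^T\mathbb E[u_t(\hat z_t,w)]\le(\mathcal B_1V_2)(x_0,0,w)+T\eta .
$$

Now use the point $w+T\eta e$ in (8). The result follows from $u_t(z_t,w+T\eta e)\le u_t(\hat z_t,w)$ and $\sigma(w+T\eta e)=\sigma(w)+T\eta$. ∎

## 4. A decomposition algorithm and its complexity.

### 4.1. Choice of the trial points.

We use the ellipsoid method twice, in the following form. Put $N(k,r)=\lfloor2k(k+1)\ln(r\sqrt k)\rfloor+1$.

**Lemma 4.1.** *Let $Z\subset\mathbb R^k$ be a box and $r\ge1$. Suppose that a query at $\zeta\in Z$ returns a convex function $\varphi_\zeta:\mathbb R^k\to\mathbb R$. With at least one and at most $N(k,r)$ queries $\zeta^i$, one can ensure that*

$$
S=\{\zeta\in Z:\ \varphi_{\zeta^i}(\zeta)<\varphi_{\zeta^i}(\zeta^i)\text{ for all }i\}
$$

*has volume less than $r^{-k}\operatorname{vol}Z$.*

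*Proof.* Rescale $Z$ to the unit cube and start from the circumscribed ball, whose volume is at most $k^{k/2}$. If the center $\zeta$ of the current ellipsoid lies outside $Z$, cut through it parallel to a violated face. Otherwise, query $\zeta$ and cut with a subgradient of $\varphi_\zeta$ at $\zeta$. If this subgradient is zero, $S$ is empty and we stop.

The retained half-ellipsoid contains $S$. It lies in an explicit ellipsoid whose volume is at most $\exp(-1/(2k+2))$ times the previous one (Grötschel, Lovász, and Schrijver [GLS88, section 3.1]; bisection if $k=1$). After $N(k,r)$ steps, the volume is less than $r^{-k}$. ∎

For $0<\delta\le R$, define

$$
K(\delta)=\Big\lceil\sqrt{2nLD/\delta}\,\Big\rceil^{n}\Big(1+5\sqrt{R/\delta}\ \min\{\ln(1+\Lambda),R/\delta\}^{1/2}\Big). \tag{14}
$$

**Proposition 4.2.** *Let $H:\mathbb R^n\times\mathbb R\to\mathbb R$ be convex, with all subgradients of the form $\lambda(g,1)$, where $1\le\lambda\le1+\Lambda$ and $\|g\|_\infty\le L$. By computing at most $K(\delta)N(n+1,6R/\delta)$ tangents of $H$, one can ensure that their maximum $\hat H$ satisfies*

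$$
H(x,z-5\delta)\le\hat H(x,z)\qquad\text{for }x\in[0,D]^n,\ -R+3\delta\le z\le R. \tag{15}
$$

*Moreover, (15) already holds for a subfamily of at most $(n+2)K(\delta)$ of these tangents.*

*Proof.* Put

$$
m=\frac{\ln(1+\Lambda)}R,\qquad h=\max\big\{\delta,\sqrt{2\delta/m}\big\},\qquad M=\Big\lceil\sqrt{2nLD/\delta}\,\Big\rceil,\qquad \Gamma(y)=\frac{L}{2D}|y|^2,
$$

and $Z_0=[0,D]^n\times[-R,R]$. Divide $[-D,2D]^n$ into $M^n$ equal cubes. A *node* is a pair $(\bar x,s)$, where $\bar x$ is the center of one of these cubes and $s\in\{-3R,-3R+h,\dots\}\cap[-3R,2R]$. There are at most $M^n(1+5R/h)\le K(\delta)$ nodes. To each node we attach the convex penalty

$$
\Psi(x,z)=\frac1m\exp\big(m\,[\,s-z+\Gamma(x-\bar x)\,]\big).
$$

*Step 1: the nodes cover all points and slopes.* Let $(x,z)\in Z_0$, and let $\ell$ be an affine function with gradient $\lambda(g,1)$ as in the statement. We show that some node satisfies

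$$
\inf_{\mathbb R^{n+1}}(\ell+\Psi)\ \ge\ \ell(x,z-2\delta)+\Psi(x,z). \tag{16}
$$

The point $x^\circ=x+(D/L)g$ lies in $[-D,2D]^n$. Choose the center $\bar x$ of a cube containing it, so that $\Gamma(x^\circ-\bar x)\le9nLD/(8M^2)\le\delta$. Since $0\le\Gamma(x-\bar x)\le2nLD\le2R$ and $0\le m^{-1}\ln\lambda\le R$, the number

$$
s^\circ=z-\Gamma(x-\bar x)+m^{-1}\ln\lambda
$$

lies in $[-3R,2R]$. Choose $s$ with $\tau:=s-s^\circ\in[-h,0]$.

For any $(x',z')$, the inequality $\exp(a)\ge1+a$ gives

$$
\begin{aligned}
\Psi(x',z')&=\frac\lambda m\exp\big(m[\tau+z-z'+\Gamma(x'-\bar x)-\Gamma(x-\bar x)]\big)\\
&\ge\lambda\big[m^{-1}+\tau+z-z'+\Gamma(x'-\bar x)-\Gamma(x-\bar x)\big].
\end{aligned}
$$

Completing the square, we find

$$
g^\top(x'-x)+\Gamma(x'-\bar x)-\Gamma(x-\bar x)\ge-\Gamma(x^\circ-\bar x)\ge-\delta .
$$

Therefore $(\ell+\Psi)(x',z')\ge\ell(x,z)+\lambda(m^{-1}+\tau-\delta)$.

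On the other hand, $\exp(-a)\le1-a+\min\{a,a^2/2\}$ for $a\ge0$, and $\min\{h,mh^2/2\}\le\delta$. Hence

$$
\Psi(x,z)=\frac\lambda m\exp(m\tau)\le\lambda(m^{-1}+\tau+\delta).
$$

Since $\ell(x,z)-2\lambda\delta=\ell(x,z-2\delta)$, this proves (16).

*Step 2: the tangents computed at one node.* Apply Lemma 4.1 with $Z=[0,2D]^n\times[-R,3R]$ and $r=6R/\delta$. The query at $\zeta^i$ returns $\ell_i+\Psi$, where $\ell_i$ is a tangent of $H$ at $\zeta^i$. Let $v=\min_i(H+\Psi)(\zeta^i)$. We claim that

$$
\max_i\ell_i(x,z+3\delta)+\Psi(x,z)\ge v\qquad\text{for all }(x,z)\in Z_0. \tag{17}
$$

Suppose that this fails at $(x,z)$. Put $\nu=\delta D/(3R)$, so that $3nL\nu\le\delta$. Consider the box $(x,z)+[0,\nu]^n\times[\delta,2\delta]$, which lies in $Z$. At each of its points $(x',z')$,

$$
\ell_i(x',z')\le\ell_i(x,z+2\delta+nL\nu)\le\ell_i(x,z+3\delta).
$$

Also, by convexity of $\Gamma$,

$$
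\Gamma(x'-\bar x)-\Gamma(x-\bar x)\le\frac LD\|x'-\bar x\|_\infty\|x'-x\|_1\le3nL\nu\le z'-z,
$$

so $\Psi(x',z')\le\Psi(x,z)$. Thus $(\ell_i+\Psi)(x',z')<v\le(\ell_i+\Psi)(\zeta^i)$ for all $i$, and the box lies in the set $S$ of Lemma 4.1. Its volume is at least $r^{-(n+1)}\operatorname{vol}Z$, a contradiction.

By (17), the finitely many convex sets $\{(x,z)\in Z_0:\ell_i(x,z+3\delta)+\Psi(x,z)<v\}$ have empty intersection. Helly's theorem in $\mathbb R^{n+1}$ shows that at most $n+2$ of the $\ell_i$ suffice for (17).

*Step 3: conclusion.* Carry out Step 2 at every node, and let $\hat H$ be the maximum of all the tangents, or only of those selected by Helly's theorem. Given $(x,z)\in Z_0$, let $\ell$ be a tangent of $H$ at $(x,z-2\delta)$, and take the node provided by Step 1. Using (17), $H\ge\ell$, and (16), we get

$$
\hat H(x,z+3\delta)+\Psi(x,z)\ge v\ge\inf(\ell+\Psi)\ge H(x,z-2\delta)+\Psi(x,z).
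$$

This implies (15). ∎

### 4.2. The algorithm.

Let $0<\varepsilon\le R$ and $\delta=\varepsilon/(20T)$. A *backward pass at $w$* starts from $V_{T+1}=0$ and proceeds as follows.

1. For $t=T,\dots,2$, define $F_t$ by (11) and apply Proposition 4.2 to $H(x,z)=F_t(x,z,w)+z$. Each tangent of $H$ is obtained from one cut computation, that is, from a tangent of $F_t$ in all the variables $(x,z,w)$. Let $V_t$ be the maximum of these tangents of $F_t$.
2. Let $\psi_w$ be the sum of a tangent of $\sigma$ and a tangent of $F_1(x_0,0,\cdot)$, both taken at $w$.
3. Let $\pi_w$ be the policy of Lemma 3.4 with $\eta=5\delta$.

The algorithm applies Lemma 4.1 to $Z=[0,2R]^d$ with $r=4R/\varepsilon$. It answers a query at $w$ by running a backward pass and returning $\psi_w$. With $w^i$ the query points, it outputs $\bar v=\min_i\psi_{w^i}(w^i)$ and the policy $\bar\pi=\pi_{w^i}$ of a minimizing index.

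**Theorem 4.3.** *Let (A1)–(A3) hold, let the $\rho^t$ be extended polyhedral convex risk measures with (1) written in the form (8), and let $0<\varepsilon\le R$. Then $\bar\pi$ is a feasible nonanticipative policy, and*

$$
\bar v-\varepsilon/2\ \le\ v^*\ \le\ \mathcal R(\bar\pi)\ \le\ \bar v+\varepsilon/2 .
$$

*The number of cut computations is at most*

$$
T\,K\!\Big(\frac{\varepsilon}{20T}\Big)\,N\!\Big(n+1,\frac{120\,TR}{\varepsilon}\Big)\,N\!\Big(d,\frac{4R}{\varepsilon}\Big). \tag{18}
$$

*In particular, it satisfies (2) with a constant depending only on $n$, and it has a bound that depends neither on the weights $\kappa_i$ nor on the probabilities $p(t,j)$.*

*Proof.* Consider a backward pass at $w$. By Lemma 3.3 and backward induction, the cuts of $V_t$ are admissible at $t$, and $(V_t)$ is a cut model. The subgradients of $H$ have the form $(g,\lambda+1)$ with $0\le\lambda\le\Lambda$ and $\|g\|_\infty\le L\lambda$, so Proposition 4.2 applies. With $\eta=5\delta$, inequality (15) reads

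$$
F_t(x,z-\eta,w)\le V_t(x,z,w)+\eta .
$$

Since $-T\eta=-\varepsilon/4\ge-R+3\delta$, condition (13) holds. Lemma 3.4 gives $\mathcal R(\pi_w)\le\psi_w(w)+\varepsilon/2$. Hence $v^*\le\mathcal R(\bar\pi)\le\bar v+\varepsilon/2$.

Suppose that $v^*<\bar v-\varepsilon/2$. Each $\psi_{w^i}$ is a minorant of $\sigma+\mathcal Q_1(x_0,0,\cdot)$. By (10), some $w^*\in[0,R]^d$ therefore satisfies $\psi_{w^i}(w^*)<\bar v-\varepsilon/2$ for all $i$. The gradient of $\psi_{w^i}$ is $a-b$, where $a$ satisfies (4) and $b\ge0$. For every $w$ in the cube $w^*+[0,\varepsilon/2]^d\subset[0,2R]^d$, it follows that

$$
\psi_{w^i}(w)\le\psi_{w^i}(w^*)+\varepsilon/2<\bar v\le\psi_{w^i}(w^i)\qquad\text{for all }i .
$$

This cube has relative volume $(\varepsilon/(4R))^d$, which contradicts Lemma 4.1.

Finally, there are at most $N(d,4R/\varepsilon)$ backward passes, and each uses at most $(T-1)K(\delta)N(n+1,6R/\delta)+1$ cut computations. This proves (18). Since $nLD\le R$, (2) follows. ∎

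### 4.3. Spectral risk measures.

For spectral risk measures the dependence on $d$ can be removed as well, and the spectrum need not be piecewise constant or bounded. We write $\mathrm{CVaR}_0$ for the worst-case cost.

**Corollary 4.4.** *Let (A1)–(A3) hold, and let $\rho^t=\int_{[0,1]}\mathrm{CVaR}_\alpha\,\mu_t(d\alpha)$ for arbitrary probability measures $\mu_t$, given by their quantile functions. For $0<\varepsilon\le R$, an $\varepsilon$-optimal policy for (1) can be found with*

$$
O\big(T\,(TR/\varepsilon)^{n/2+3}\ln^2(2TR/\varepsilon)\big)
$$

*cut computations, where the constant depends only on $n$.*

*Proof.* If $\alpha$ is the smallest scenario probability, then $\mathrm{CVaR}_0=\mathrm{CVaR}_\alpha$. We may thus assume that $\mu_t(\{0\})=0$. Let $J=\lceil2R/\varepsilon\rceil$, and replace $\mu_t$ by the measure that puts mass $1/J$ on each of its quantiles of orders $1/J,\dots,J/J$.

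The function $\alpha\mapsto\mathrm{CVaR}_\alpha(z_t)$ is nonincreasing with values in $[0,R]$. Comparing an integral with its right Riemann sum, we see that the objective value of every policy decreases by an amount in $[0,\varepsilon/2]$. The new objective has $d\le TJ$. Apply Theorem 4.3 with accuracy $\varepsilon/2$, and bound the minimum in (2) by its second argument. ∎

### 4.4. Conditional value-at-risk.

For the CVaR of the total cost, one backward pass is enough.

**Corollary 4.5.** *Let (A1)–(A3) hold, let the objective be $\mathrm{CVaR}_\alpha(z_T)$, and let $0<\varepsilon\le R$. There is a cut model with lower bound at least $v^*-\varepsilon$ that has*

$$
O\Big((TR/\varepsilon)^{(n+1)/2}\min\{\ln(1+1/\alpha),\,TR/\varepsilon\}^{1/2}\Big)
$$

*cuts per stage, where the constant depends only on $n$.*

*Proof.* Here $d=1$, $\sigma(w)=w$, $u_T(z,w)=(z-w)^+/\alpha$, and $u_t=0$ for $t<T$. Run a backward pass at $w=0$ with $R$ replaced by $2R$. At each stage, keep only the subfamily of cuts given by Proposition 4.2, which has the stated size.

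Put $\tilde V_t(x,z,w)=V_t(x,z-w,0)$. Then $(\mathcal B_t\tilde V_{t+1})(x,z,w)=(\mathcal B_tV_{t+1})(x,z-w,0)$, so $(\tilde V_t)$ is a cut model. It satisfies (13) with $\eta=5\delta$ for every $w\in[0,R]$, because $z-w$ stays in $[-2R+3\delta,2R]$. By Lemma 3.4, $v^*\le w+(\mathcal B_1\tilde V_2)(x_0,0,w)+\varepsilon/2$ for all such $w$. ∎

## 5. Lower bounds.

We now show that no choice of trial points or multipliers improves the order of Corollary 4.5 in $\varepsilon$ and $\alpha$.

**Theorem 5.1.** *Let $n\ge1$, $T\ge3$, $0<\alpha\le1/3$, and $0<\varepsilon\le1/20$. There is a problem with objective $\mathrm{CVaR}_\alpha(z_T)$, satisfying (A1)–(A3) with $D=L=1$ and $R=n+2$, for which every cut model with lower bound at least $v^*-\varepsilon$ has at least*

$$
\frac16\,(20\varepsilon)^{-(n+1)/2}\min\Big\{\ln\frac1\alpha,\frac1{20\varepsilon}\Big\}^{1/2} \tag{19}
$$

*cuts in $V_3$.*

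*Proof.* Define the positive integers

$$
m=\Big\lfloor\min\Big\{\ln\frac1\alpha,\frac1{20\varepsilon}\Big\}\Big\rfloor,\qquad M=\Big\lfloor\sqrt{\frac m{20\varepsilon}}\Big\rfloor,\qquad k=\Big\lfloor\frac1{\sqrt{20\varepsilon}}\Big\rfloor .
$$

Then $m\le M\le1/(20\varepsilon)$. Put $\gamma=m/M\le1$, $\mathcal A=\{0,1/k,\dots,1\}^n$, and

$$
\phi(x)=\max_{a\in\mathcal A}\{a^\top x-|a|^2/2\}.
$$

This function is $1$-Lipschitz for $\|\cdot\|_1$, and $\phi(x)\le|x|^2/2$ with equality on $\mathcal A$. For $i=1,\dots,M$, let

$$
\lambda_i=\exp(-\gamma(M+1-i)),\qquad p_i=\frac{\alpha}{M\lambda_i}.
$$

Since $p_i\le\alpha\exp(m)/M\le1/M$, the number $p_0=1-\sum_{i\ge1}p_i$ is nonnegative.

*The problem.* Let $X_2=[0,1]^n$ and $X_t=\{0\}$ for $t\ne2$. Only stages 2 and 3 have nonzero costs.

- At stage 2, an index $i\in\{0,\dots,M\}$ is drawn with probability $p_i$, together with an independent uniform point $a\in\mathcal A$. The state is forced to be $x_2=a$, and the cost is $i/M+n/2-\phi(a)$. We denote the resulting pair $(x_2,z_2)$ by $P_{ia}$.
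- At stage 3, the cost is $\phi(x_2)+l/M$, where $l\in\{0,\dots,M\}$ satisfies $\mathbb P(l\ge j)=\exp(-\gamma j)$ for $j=0,\dots,M$.

The assumptions hold with the stated constants, and $z_T=n/2+(i+l)/M$.

Let $w^*=n/2+1+1/(2M)$. Then $\mathbb P(z_T=w^*)=0$ and $\mathbb P(z_T>w^*)=\sum_{i\ge1}p_i\lambda_i=\alpha$. So $w^*$ attains the infimum defining $\mathrm{CVaR}_\alpha(z_T)=v^*$. Moreover,

$$
H(x,z):=\alpha\mathcal Q_3(x,z,w^*)=U\big(z+\phi(x)-n/2\big),\qquad U(s)=\mathbb E\Big(s+\frac lM-1-\frac1{2M}\Big)^+ .
$$

The function $U$ is a nonnegative combination of hinge functions. For $1\le i\le M$, it has slope $\lambda_i$ on $[(i-\frac12)/M,(i+\frac12)/M]$, and its hinge at $(i-\frac12)/M$ has weight at least $(1-\exp(-\gamma))\lambda_i\ge\gamma\lambda_i/2$.

*A cut is accurate at no more than one point.* Say that an affine minorant $\ell$ of $H$ on $X_2\times\mathbb R$ is *accurate* at $P_{ia}$, where $i\ge1$, if $H(P_{ia})-\ell(P_{ia})\le2\varepsilon\lambda_i$. Suppose that $\ell$ is accurate at two distinct points $P_{ia}$ and $P_{ja'}$ with $1\le j\le i$. Since $\ell\le H$ at their midpoint,

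$$
\Delta:=\frac{H(P_{ia})+H(P_{ja'})}2-H\Big(\frac{P_{ia}+P_{ja'}}2\Big)\le2\varepsilon\lambda_i . \tag{20}
$$

On the other hand, the properties of $\phi$ and the monotonicity of $U$ give

$$
\Delta\ge\frac{U(i/M)+U(j/M)}2-U\Big(\frac{i+j}{2M}-\frac{|a-a'|^2}8\Big).
$$

If $j<i$, every hinge contributes a nonnegative amount to the right-hand side. The hinge at $(i-\frac12)/M$ equals $1/(2M)$ at $i/M$ and vanishes at the other two arguments. Hence

$$
\Delta\ge\frac{\gamma\lambda_i}{8M}=\frac{m\lambda_i}{8M^2}\ge\frac52\varepsilon\lambda_i .
$$

If $j=i$, then $|a-a'|\ge1/k$, and

$$
\Delta\ge\lambda_i\min\Big\{\frac1{8k^2},\frac1{2M}\Big\}\ge\frac52\varepsilon\lambda_i .
$$

Both cases contradict (20).

*Counting the cuts.* The lower bound $\underline v$ of a cut model is at most $w^*+\mathbb E[V_3(x_2,z_2,w^*)]$, whereas $v^*=w^*+\mathbb E[\mathcal Q_3(x_2,z_2,w^*)]$. Since $V_3\le\mathcal Q_3$, we may drop the terms with $i=0$ and obtain

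$$
v^*-\underline v\ \ge\ \frac1{M(k+1)^n}\sum_{i=1}^M\sum_{a\in\mathcal A}\frac{H(P_{ia})-\alpha V_3(P_{ia},w^*)}{\lambda_i}.
$$

Each cut of $V_3$, restricted to $w=w^*$ and multiplied by $\alpha$, is an affine minorant of $H$. If there are at most $M(k+1)^n/2$ cuts, then at least half of the nonnegative terms in this sum exceed $2\varepsilon$, and $v^*-\underline v>\varepsilon$. Finally, $\lfloor s\rfloor\ge s/2$ for $s\ge1$, so $M(k+1)^n/2$ is at least (19). ∎

Fix $n\ge1$, $T\ge3$, $D=L=1$, and $R=n+2$. By Corollary 4.5 and Theorem 5.1, the worst-case number of cuts per stage needed for accuracy $\varepsilon$ is

$$
\Theta\Big(\varepsilon^{-(n+1)/2}\min\{\ln(1/\alpha),\,1/\varepsilon\}^{1/2}\Big),
$$

uniformly in $\varepsilon\le1/20$ and $\alpha\le1/3$. The exponent of $1/\varepsilon$ is $(n+1)/2$ at a fixed risk level and $n/2+1$ over all risk levels.

The last result explains why the sampling procedure of [GR12a] had to be changed.

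**Proposition 5.2.** *For every $0<\alpha<1$, there is a problem with objective $\mathrm{CVaR}_\alpha(z_3)$, satisfying (A1)–(A3) with $T=3$, $n=D=1$, and $L=R=2$, that has the following property. SDDP started from $V_t=0$, with forward scenarios drawn independently from the law of the data, needs at least $1/\alpha$ scenarios in expectation before its lower bound exceeds $v^*-1$.*

*Proof.* Let $x_2\in X_2=[0,1]$ be forced to equal $1$ with probability $\alpha$ and $0$ otherwise. Let the only cost be $(2x_2-1)^+$, paid at stage 3. Then $v^*=1$ and

$$
\mathcal Q_3(x,z,w)=\big(z+(2x-1)^+-w\big)^+/\alpha .
$$

Until a scenario with $x_2=1$ is drawn, every cut added to $V_3$ touches $\mathcal Q_3$ at a point with $x=0$. Since $\mathcal Q_3$ does not depend on $x\in[0,1/2]$, such a cut has a nonpositive slope in $x$. Thus $V_3(1,0,0)\le V_3(0,0,0)\le0$, and taking $w=0$ shows that the lower bound is at most $0$. The waiting time for $x_2=1$ has mean $1/\alpha$. ∎

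## 6. Conclusion.

Under (A1)–(A3), the convergence result of [GR12a] for convex combinations of one-period risk measures becomes an explicit complexity bound once the trial points are chosen as in section 4. The exponent in this bound depends only on the dimension of the original state, and the bound is uniform in the risk levels. For the CVaR of the total cost, we determined the exact joint order of the number of cuts in the accuracy and the risk level.

The lower bound of Theorem 5.1 concerns cut models rather than arbitrary algorithms, and we have not shown that the dependence on $T$ or $d$ in (2) is optimal. Multiperiod extended polyhedral risk measures whose auxiliary variables depend on their entire history remain outside this analysis.

## REFERENCES

[BG26] P. Barros and V. Guigues, *Bidirectional SDDP with Dimension-Free Complexity for Solving Strongly Convex Stochastic Dynamic Programming Equations*, preprint, arXiv:2606.10161, 2026.

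[BGLM26] P. Barros, V. Guigues, J. Liang, and R. D. C. Monteiro, *Dimension-Free Complexity Guarantees for Dual Dynamic Programming*, preprint, arXiv:2606.10203, 2026.

[BO11] N. Bäuerle and J. Ott, *Markov decision processes with average-value-at-risk criteria*, Math. Methods Oper. Res., 74 (2011), pp. 361–379.

[Dud74] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[ER05] A. Eichhorn and W. Römisch, *Polyhedral risk measures in stochastic programming*, SIAM J. Optim., 16 (2005), pp. 69–95.

[FL23] M. Forcier and V. Leclère, *Trajectory following dynamic programming algorithms without finite support assumptions*, J. Convex Anal., 30 (2023), pp. 951–999.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[GR12a] V. Guigues and W. Römisch, *Sampling-based decomposition methods for multistage stochastic programs based on extended polyhedral risk measures*, SIAM J. Optim., 22 (2012), pp. 286–312.

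[GR12b] V. Guigues and W. Römisch, *SDDP for multistage stochastic linear programs based on spectral risk measures*, Oper. Res. Lett., 40 (2012), pp. 313–318.

[Hof52] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[KM15] V. Kozmík and D. P. Morton, *Evaluating policies in risk-averse multi-stage stochastic programming*, Math. Program., 152 (2015), pp. 275–300.

[Kus01] S. Kusuoka, *On law invariant coherent risk measures*, Adv. Math. Econ., 3 (2001), pp. 83–95.

[Lan22] G. Lan, *Complexity of stochastic dual dynamic programming*, Math. Program., 191 (2022), pp. 717–754.

[Lec26] V. Leclère, *SDDP Has Polynomial Iteration Complexity in the Horizon*, preprint, arXiv:2610.12713, 2026.

[LS20] R. P. Liu and A. Shapiro, *Risk neutral reformulation approach to risk averse stochastic programming*, European J. Oper. Res., 286 (2020), pp. 21–31.

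[PG08] A. B. Philpott and Z. Guan, *On the convergence of stochastic dual dynamic programming and related methods*, Oper. Res. Lett., 36 (2008), pp. 450–455.

[PP91] M. V. F. Pereira and L. M. V. G. Pinto, *Multi-stage stochastic optimization applied to energy planning*, Math. Programming, 52 (1991), pp. 359–375.

[RU02] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking and Finance, 26 (2002), pp. 1443–1471.

[WKS23] K. Wang, N. Kallus, and W. Sun, *Near-minimax-optimal risk-sensitive reinforcement learning with CVaR*, in Proceedings of the 40th International Conference on Machine Learning, 2023.

[ZS20] S. Zhang and X. A. Sun, *On Distributionally Robust Multistage Convex Optimization: New Algorithms and Complexity Analysis*, preprint, arXiv:2010.06759, 2020.

[ZS22] S. Zhang and X. A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Program., 196 (2022), pp. 935–985.
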